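# How nonlinear can a concave ridge be? Dimension-free bounds for kernel density PCA

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel density principal component analysis (KDPCA) replaces the subspaces of linear PCA by ridges of a density. Its coordinates are constructed under the assumption that the log-density is concave on a superlevel set. This paper asks how much nonlinearity that assumption leaves. Suppose that a concave log-density has curvature at least $1/\sigma^2$ in all but $m$ directions, which may vary arbitrarily from point to point. It is shown that the linear principal variances after the $m$-th then exceed $\sigma^2$ by at most $Cm\sigma^2$ in total, where $C$ is universal. This extends the Brascamp–Lieb covariance bound, which is the case $m=0$, and the order in $m$ is optimal. For any point set in the superlevel set, the $(m+1)$-st principal variance is at most $2(m+1)\sigma^2D$, where $D$ is the oscillation of the log-density. This constant is best possible, and the whole PCA residual is at most 32 times this bound. For a Gaussian kernel density of $n$ points, $D\le\log n$. No bound involves the ambient dimension, an eigenvalue gap or third derivatives.

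**Keywords** Principal component analysis · Kernel density · Ridge · Log-concave measure · Brascamp–Lieb inequality

## 1 Introduction

High-dimensional data often concentrate near a curve or a surface. Linear *principal component analysis* (PCA) fits an affine subspace to such data. Ridge methods fit a curved set, on which a density is maximal along the trailing eigenvectors of its Hessian (Ozertem and Erdogmus 2011). Their theory mostly concerns small kernel bandwidths, for which ridges recover an underlying manifold (e.g. Genovese et al. 2014; Mohammed and Narayanan 2017).

Pulkkinen (2016) used nested ridges to define nonlinear coordinates, a method called *kernel density PCA* (KDPCA). The construction rests on his Assumption 3.1. In particular, the Hessian of the log-density must be negative definite on a superlevel set containing the data. When the leading sample variances are distinct, he shows that this holds for large bandwidths and that the ridges tend to the PCA subspaces as the bandwidth grows. He also argues that the ridges can still follow nonlinear structure at a finite admissible bandwidth. We ask *how much nonlinear structure is compatible with the assumption*.

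The natural unit is the width $\sigma$ of the ridge: at every point, all but $m$ eigenvalues of the Hessian are at most $-1/\sigma^2$. The $m$ exceptional directions can rotate, and the density can extend along them for a distance much greater than $\sigma$. The question is whether this rotation can carry the data far from every $m$-dimensional affine subspace.

Earlier results answer parts of this question. The inequality of Brascamp and Lieb (1976) covers $m=0$ and, more generally, exceptional directions that do not move. The cylinder theorem of Hartman and Nirenberg (1959) gives rigidity for exactly flat directions. An inequality of Perel'man (1987) yields a bound for point sets that is quadratic in $m$. To our knowledge, no dimension-free covariance bound was known for moving exceptional directions.

The contribution of this paper is an answer of optimal order. If $s_1\ge\dots\ge s_d$ are the principal variances of the density on the set where it is log-concave, then

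$$\sum_{i>m}(s_i-\sigma^2)_+\le Cm\sigma^2 .$$

If the Gaussian kernel density of $n$ points satisfies Pulkkinen's assumption, then the mean squared residual of linear PCA with $m$ components is at most

$$64(m+1)\sigma^2\log n .$$

The first bound uses recent results on log-concave measures. The proof of the second is elementary.

Section 2 gives the definitions and the cited results. Densities are treated in Sect. 3 and point sets in Sect. 4. Section 5 contains extremal examples and a comparison with earlier bounds, and Sect. 6 concludes. Three lemmata are proved in the Appendix.

## 2 Linear PCA and the ridge assumptions

### 2.1 Definitions

For a probability measure $\nu$ on $\mathbb R^d$, let $s_1(\nu)\ge\dots\ge s_d(\nu)$ be the eigenvalues of its covariance matrix. The *PCA residual*

$$\mathcal E_m(\nu)=\sum_{i>m}s_i(\nu)$$

is the least mean squared distance to an affine subspace of dimension $m$.

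Throughout, $0\le m<d$ and $U\subseteq\mathbb R^d$ is convex with nonempty interior. The density $p$ is positive and $C^2$ near $U$. The eigenvalues of $\nabla^2\log p(x)$ are $\lambda_1(x)\ge\dots\ge\lambda_d(x)$. We consider the conditions

$$\lambda_{m+1}(x)\le-1/\sigma^2\quad\text{for all }x\in U,\tag{1}$$

$$\lambda_1(x)\le0\quad\text{for all }x\in U.\tag{2}$$

Assumption 3.1 of Pulkkinen (2016) requires $0>\lambda_1>\dots>\lambda_{m+1}$ on a compact connected superlevel set $U$. Such a set is locally convex, hence convex by Tietze's theorem (Valentine 1964). It has interior points unless it is a single point. Thus the assumption implies (1) and (2), with $\sigma^{-2}=\min_U|\lambda_{m+1}|$.

In the proofs we rescale so that $\sigma=1$ and write $V=-\log p$. Condition (1) then takes the following form.

**Definition 2.1** A $C^2$ function $V$ is *$m$-stiff* on a set if at each point of the set $\nabla^2V$ has at most $m$ eigenvalues below one. Equivalently, there is no $(m+1)$-dimensional subspace on which $v^T\nabla^2V\,v<\|v\|^2$ for all $v\ne0$.

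**Lemma 2.1** *An $m$-stiff function $u$ on a closed ball of radius $r$ in $\mathbb R^{m+1}$ satisfies $\max u-\min u\ge r^2/2$.*

*Proof* Let $c$ be the centre and $\gamma<1$. The Hessian of $u(x)-\gamma\|x-c\|^2/2$ has a positive eigenvalue everywhere, so this function attains its maximum on the boundary. Hence $\max u-\gamma r^2/2\ge u(c)$. Let $\gamma\to1$. □

### 2.2 Results on log-concave measures

A probability measure is *log-concave* if it has a log-concave density on some affine subspace or is a point mass. This class is closed under marginals and weak limits (Prékopa 1973; Borell 1974). We use three further results. A star denotes the Legendre transform and $\|\cdot\|_F$ the Frobenius norm.

**Theorem 2.1** (Cordero-Erausquin and Klartag 2015, Lemma 4 and Theorem 8) *Let $\psi_0,\psi_1:\mathbb R^l\to(-\infty,\infty]$ be convex with $0<\int e^{-\psi_i}<\infty$, and let $\psi_0$ be continuous as an extended-valued function. Let $\pi$ be the image under $\nabla\psi_0$ of the probability density proportional to $e^{-\psi_0}$. Then $\pi$ has a finite first moment and*

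$$\log\int e^{-\psi_0}-\log\int e^{-\psi_1}\ge\int(\psi_0^*-\psi_1^*)\,d\pi .$$

**Theorem 2.2** (Letwin 2026; see also Bizeul et al. 2026, Eq. (11)) *If $Y$ is log-concave with mean zero and identity covariance, then for every vector $\theta$,*

$$\big\|\mathbb E[(\theta^TY)YY^T]\big\|_F^2\le8\|\theta\|^2 .$$

**Theorem 2.3** (Bizeul et al. 2026, Theorem 1.1) *There is a universal constant $C_0$ such that every log-concave $\mu$ and every locally Lipschitz $f\in L^2(\mu)$ satisfy*

$$\operatorname{Var}_\mu f\le C_0\,s_1(\mu)\int\|\nabla f\|^2d\mu .$$

The last statement is the recently proved Kannan–Lovász–Simonovits conjecture.

## 3 Principal variances of the density

In this section $\mu$ is the probability measure on $U$ with density proportional to $p$. The case $U=\mathbb R^d$ is allowed.

**Theorem 3.1** *There is a universal constant $C$ such that (1) and (2) imply*

$$\sum_{i>m}\big(s_i(\mu)-\sigma^2\big)_+\le Cm\sigma^2 .\tag{3}$$

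*Moreover,*

$$\sum_{i=m+1}^{j}s_i(\mu)\le67\,j\,\sigma^2\qquad\text{for }m<j\le d.\tag{4}$$

To remove the dimension $d$, we pass to the marginal on the first $j$ principal axes. Its negative log-density need not be stiff. However, it lies above an average of stiff functions and touches that average at the mean, and this is sufficient.

### 3.1 Partial minimization and a Jensen inequality

Let $\Omega$ be a bounded open polytope with closure in $U$. Write it as $\{l_a>0\text{ for all }a\}$, with finitely many affine functions $l_a$ that are at most one on $\Omega$. The barrier $b=-\sum_a\log l_a$ is nonnegative, has a positive definite Hessian and tends to infinity at $\partial\Omega$. Under (1) and (2), we call $V+\varepsilon b$ on $\Omega$, with $\varepsilon>0$, a *regularization* of $V$. It is again $m$-stiff.

**Lemma 3.1** *Let $\tilde V$ be a regularization on $\Omega$. Write points as $(x,z)\in\mathbb R^j\times\mathbb R^{d-j}$ in orthonormal coordinates, and let $\Omega'$ be the projection of $\Omega$ onto $\mathbb R^j$. For every $\eta\in\mathbb R^{d-j}$, the function*

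$$u_\eta(x)=\min_z\,[\tilde V(x,z)-\eta^Tz]$$

*is convex, $C^2$ and $m$-stiff on $\Omega'$.*

*Proof* The minimizer $z(x)$ is unique and interior, and it is $C^1$ by the implicit function theorem. Hence $\nabla u_\eta(x)=\nabla_x\tilde V(x,z(x))$ is $C^1$. Differentiating this identity and $\nabla_z\tilde V(x,z(x))=\eta$ gives

$$v^T\nabla^2u_\eta\,v=\hat v^T\nabla^2\tilde V\,\hat v,\qquad\hat v=(v,z'(x)v).$$

The map $v\mapsto\hat v$ is linear and $\|\hat v\|\ge\|v\|$. A subspace violating Definition 2.1 for $u_\eta$ would therefore give one for $\tilde V$. □

The next lemma is the main step. It is proved in the Appendix.

**Lemma 3.2** *Let $u$ be convex and $m$-stiff on a bounded open convex set $\Omega'\subset\mathbb R^j$. Let $\mu'$ be a probability measure with a log-concave density on $\Omega'$ and with mean $x_0$. Then*

$$\int u\,d\mu'-u(x_0)\ge\frac1{67}\,\mathcal E_m(\mu').$$

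*Proof of (4)* Exhaust the interior of $U$ by polytopes and let $\varepsilon\to0$. The covariances of the regularized measures converge to that of $\mu$, so we may assume that $V$ is itself a regularization.

Let $x$ consist of the first $j$ principal coordinates. Let $\mu'$ be its distribution, $e^{-W}$ its density and $x_0$ its mean. We claim that

$$\int W\,d\mu'-W(x_0)\ge\frac1{67}\sum_{i=m+1}^js_i(\mu).\tag{5}$$

For $j=d$ this is Lemma 3.2. For $j<d$, apply Theorem 2.1 to $\psi_0=V(x_0,\cdot)$ and $\psi_1=V(x,\cdot)$, extended by $+\infty$. Since $\psi_0^*(\eta)=-u_\eta(x_0)$ and $\psi_1^*(\eta)=-u_\eta(x)$, we get

$$W(x)-W(x_0)\ge\int[u_\eta(x)-u_\eta(x_0)]\,d\pi(\eta),\qquad x\in\Omega',$$

where $\pi$ does not depend on $x$. As $\Omega$ is bounded and $V$ is bounded below, the integrand is at least $-c(1+\|\eta\|)$ for some $c$. We may thus integrate with respect to $\mu'$ and change the order of integration. Lemmata 3.1 and 3.2 give (5).

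The left side of (5) is at most $j$, by a standard entropy estimate (e.g. Bobkov and Madiman 2011). Indeed, for $0<t<1$, convexity of $W$ and Jensen's inequality give

$$t^{-j}=\int e^{-W(x_0+t(x-x_0))}dx\ge\int e^{(1-t)(W-W(x_0))}d\mu'\ge\exp\Big[(1-t)\Big(\int W\,d\mu'-W(x_0)\Big)\Big].$$

Take logarithms, divide by $1-t$ and let $t\to1$. □

*Remark 3.1* The bound $s_{m+1}(\mu)\le272(m+1)\sigma^2$ needs neither Theorem 2.2 nor Theorem 2.3. In Lemma 3.2 let $j=m+1$, put $s=s_{m+1}(\mu')$, and subtract an affine function so that $u\ge0=u(x_0)$. For $t<r^2/2$, Lemma 2.1 shows that the open convex set $\{u<t\}$ misses a point within distance $r$ of $x_0$. It therefore misses a half-space $\{\theta^T(x-x_0)\ge r\}$ with $\|\theta\|=1$. This half-space has measure at least $1/e-r/\sqrt s$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5). The choice $r=2\sqrt s/(3e)$ gives $\int u\,d\mu'\ge s/272$, and the proof above applies unchanged.

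### 3.2 The trailing variances

Inequality (4) shows that the variances after the $2m$-th are bounded. To see that most of them hardly exceed $\sigma^2$, we use the following lemma, also proved in the Appendix. The positive part of a symmetric matrix is taken eigenvalue by eigenvalue.

**Lemma 3.3** *Under (2), and with $C_1=2+4C_0$,*

$$\sum_{i=1}^d\min\{(s_i(\mu)-1)_+,1\}\le C_1\int\operatorname{tr}(I-\nabla^2V)_+\,d\mu .$$

*Proof of (3)* By (1) and (2), the integrand in Lemma 3.3 is at most $m$. This settles $m=0$. Let $m\ge1$. By (4), the terms of (3) with $i\le2m$ sum to at most $134m$. If $d>2m$, then (4) also gives $s_{2m}\le134$, so that

$$(s_i-1)_+\le133\min\{(s_i-1)_+,1\}\qquad\text{for }i>2m.$$

Hence (3) holds with $C=134+133C_1$. □

### 3.3 The additive noise model

The statistical model of KDPCA is $X=Z+\varepsilon$, where $\varepsilon\sim\mathcal N_d(0,h^2I)$ is independent of $Z$. If $Z$ is uniform on a sample, the density $p$ of $X$ is the Gaussian kernel density with bandwidth $h$. Direct differentiation gives

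$$h^4\nabla^2\log p(x)=\tilde\Sigma(x)-h^2I,\qquad\tilde\Sigma(x)=\operatorname{Cov}(Z\mid X=x).\tag{6}$$

Here $\tilde\Sigma$ is the local covariance matrix of Pulkkinen (2016, Theorem 3.1).

**Corollary 3.1** *Suppose that $p$ is log-concave on $\mathbb R^d$, and let $\nu$ be the distribution of $Z$.*

(a) *If the $(m+1)$-st eigenvalue of $\tilde\Sigma(x)$ is at most $\tau<h^2$ for all $x$, then*

$$\mathcal E_m(\nu)\le\frac{h^2}{h^2-\tau}\big[(d-m)\tau+Cmh^2\big].$$

(b) *Let $\hat Z$ be the PCA reconstruction of $X$ from the axes with $s_i(\nu)>h^2$. Every measurable map $f$, and in particular every ridge projection, satisfies*

$$\mathbb E\|\hat Z-Z\|^2\le C_1\,\mathbb E\|f(X)-Z\|^2 .$$

*Proof* We have $s_i(\mu)=s_i(\nu)+h^2$. In (a), Eq. (6) gives (1) with $\sigma^2=h^4/(h^2-\tau)$, and the claim follows from (3). In (b), scale so that $h=1$. The left side is then $\sum_i\min\{s_i(\nu),1\}$. By Lemma 3.3 and (6), it is at most $C_1\mathbb E\operatorname{tr}\tilde\Sigma(X)$. This expectation is the least mean squared error of any estimator of $Z$. □

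## 4 Principal variances of a point set

The assumption of KDPCA concerns only a bounded superlevel set. The sample covariance can differ greatly from that of the density restricted to this set. We therefore bound the principal variances of *every* measure on $U$. For compact $U$, put

$$D=\log\frac{\max_Up}{\min_Up}.$$

**Theorem 4.1** *Let $U$ be compact, let (1) hold, and let $\nu$ be a probability measure on $U$.*

(a) *Some affine subspace of dimension at most $2m$ is within distance $\sigma\sqrt{32(m+1)D}$ of every point of $U$.*

(b) *$\mathcal E_m(\nu)\le64(m+1)\sigma^2D$.*

(c) *If (2) also holds, then $s_{m+1}(\nu)\le2(m+1)\sigma^2D$.*

Parts (a) and (b) rest on the following lemma, which is proved in the Appendix.

**Lemma 4.1** *Let $U$ be compact and let (1) hold with $\sigma=1$. Let $\rho$ be a finitely supported probability measure on $U$, and let $P$ be a $j\times d$ matrix with orthonormal rows, $j>m$. Suppose that under $\rho$ the vector $Py$ has mean $\bar y$ and covariance $S$ with eigenvalues $t_1\ge\dots\ge t_j>0$. If the leverage*

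$$\ell(y)=1+(Py-\bar y)^TS^{-1}(Py-\bar y)$$

*is at most $L$ on the support of $\rho$, then $\sum_{i>m}t_i\le4LD$.*

Let $\mathcal A\subset L^2(\rho)$ be the $(j+1)$-dimensional space of affine functions of $Py$. Note that $\ell$ is the sum of the squares of any orthonormal basis of $\mathcal A$.

*Proof of Theorem 4.1* By approximation, we may assume that $\nu$ has finite support.

(a) The claim is trivial if $d\le2m$. Otherwise let $N=2m+2$, and choose a simplex of largest $(N-1)$-dimensional volume with vertices $y_1,\dots,y_N\in U$. Let $H_a$ be the distance from $y_a$ to the affine hull of the other vertices. By maximality, all of $U$ is within distance $H_a$ of that hull, which has dimension $2m$. It remains to bound $H=\min_aH_a$.

Let $\rho$ be uniform on the vertices, and let the rows of $P$ span the directions of the simplex. If $\beta_a$ are the barycentric coordinates, the functions $\sqrt N\beta_a$ form an orthonormal basis of $\mathcal A$. Thus $\ell=N\sum_a\beta_a^2$, which equals $N$ at each vertex. Comparing quadratic terms and using $\|\nabla\beta_a\|=1/H_a$, we get $\operatorname{tr}S^{-1}\le N^2/H^2$. The Cauchy–Schwarz inequality and Lemma 4.1 give

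$$\frac{H^2}4\le\frac{(m+1)^2}{\operatorname{tr}S^{-1}}\le\sum_{i=m+1}^{2m+1}t_i\le4ND .$$

(b) By (a), the variances with $i>2m$ sum to at most $32(m+1)D$. Let $j$ be the smaller of $2m$ and the rank of the covariance of $\nu$. We may assume $j>m$. Let the rows of $P$ be the first $j$ principal axes of $\nu$.

We reduce the leverage as in optimal design (Kiefer and Wolfowitz 1960). Among the measures $\rho=(\nu+\nu')/2$, where $\nu'$ is a probability measure on the support of $\nu$, choose one that maximizes $\det S$. With $\hat y=(1,Py)$ and $M=\int\hat y\hat y^Td\rho$, we have $\det S=\det M$ and $\ell=\hat y^TM^{-1}\hat y$. When $\nu'$ is moved towards a point mass at $y$, the derivative of $\log\det M$ is $\frac12(\ell(y)-\int\ell\,d\nu')$. Hence, on the support,

$$\ell(y)\le\int\ell\,d\nu'\le2\int\ell\,d\rho=2(j+1).$$

Since $\rho\ge\nu/2$, we have $t_i\ge s_i(\nu)/2$. Lemma 4.1 now gives

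$$\sum_{i=m+1}^js_i(\nu)\le16(j+1)D\le32(m+1)D .$$

(c) Put $k=m+1$. Choose a nonempty open polytope $\Omega$ whose closure lies in $U$ and contains the support of $\nu$. Let $\Omega'$ be its projection onto the first $k$ principal axes, and let $r$ be the inradius of $\Omega'$.

Apply Lemma 3.1 to $V+\varepsilon b$ with $\eta=0$; if $k=d$, use $V$ itself. On any closed ball in $\Omega'$, the resulting $m$-stiff function lies between $\min_UV$ and $\max_UV+O(\varepsilon)$. Lemma 2.1 therefore gives $r^2\le2D$.

We finish with a variance version of the width estimate of Steinhagen (1922). Put the origin at the centre of a largest inscribed ball. There are at most $k+1$ facets touching this ball whose outer unit normals $w_a$ satisfy $\sum_ac_aw_a=0$, with $c_a>0$ and $\sum_ac_a=1$. The functions

$$\beta_a(x)=c_a(1-w_a^Tx/r)$$

are nonnegative on the closure of $\Omega'$ and sum to one. Let $\bar\beta_a$ be their means under the projection of $\nu$. Since $0\le\beta_a\le1$,

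$$c_a^2\,s_k(\nu)/r^2\le\operatorname{Var}\beta_a\le\bar\beta_a(1-\bar\beta_a).$$

Take square roots and sum over $a$. As $\sum_a\bar\beta_a=1$ and $\sum_a(1-\bar\beta_a)\le k$, the Cauchy–Schwarz inequality gives $s_k(\nu)\le kr^2\le2kD$. □

We can now answer the question under exactly the hypothesis of KDPCA.

**Corollary 4.1** *Let $\hat p$ be a Gaussian kernel density of $y_1,\dots,y_n$, with any bandwidth matrix. Suppose that Assumption 3.1 of Pulkkinen (2016) holds on $U=\{\hat p\ge\min_i\hat p(y_i)\}$, and let $\sigma^{-2}=\min_U|\lambda_{m+1}|$. Then the empirical measure $\nu$ satisfies*

$$s_{m+1}(\nu)\le2(m+1)\sigma^2\log n,\qquad\mathcal E_m(\nu)\le64(m+1)\sigma^2\log n .$$

*The same bounds hold for every distribution on the part of a ridge that lies in $U$.*

*Proof* If $\kappa$ is the maximum of the kernel, then $\hat p\le\kappa$ and $\hat p(y_i)\ge\kappa/n$. Thus $D\le\log n$, and Theorem 4.1 applies. □

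## 5 Examples and comparison

### 5.1 Extremal densities

**Proposition 5.1** *Let $0\le m<d$ and $\sigma=1$. There are smooth densities satisfying (1) and $\lambda_1<0$ on $\mathbb R^d$ for which $s_{m+1}(\mu)$ is arbitrarily close to $m+1$. They have superlevel sets carrying measures $\nu$ for which $s_{m+1}(\nu)/D$ is arbitrarily close to $2(m+1)$.*

Consequently, for every $m$ and $d$, the bounds (3) and Theorem 4.1(b) are optimal up to universal factors, and Theorem 4.1(c) is exactly optimal.

*Proof* Let $k=m+1$, and let $w_0,\dots,w_k\in\mathbb R^k$ be unit vectors forming a regular simplex centred at the origin. Then $\sum_aw_aw_a^T=\frac{k+1}kI$. Put

$$g(x)=\max_aw_a^Tx\ge0,\qquad g_\varepsilon(x)=\sqrt\varepsilon+\varepsilon\log\sum_ae^{w_a^Tx/\varepsilon}.$$

We have $g_\varepsilon\ge g+\sqrt\varepsilon$, and $g_\varepsilon\to g$ uniformly. Let $\bar w$ and $\Gamma$ be the mean and covariance of the $w_a$ under weights proportional to $e^{w_a^Tx/\varepsilon}$. Then

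$$\nabla^2(g_\varepsilon^2/2)=\bar w\bar w^T+(g_\varepsilon/\varepsilon)\Gamma,\qquad\operatorname{tr}\Gamma=1-\|\bar w\|^2 .$$

This Hessian is positive definite, and its largest eigenvalue is at least

$$\max\Big\{\|\bar w\|^2,\frac{1-\|\bar w\|^2}{k\sqrt\varepsilon}\Big\}\ge\frac1{1+k\sqrt\varepsilon}.$$

Hence

$$V_\varepsilon(x,z)=\tfrac12(1+k\sqrt\varepsilon)\,g_\varepsilon(x)^2+\tfrac12\|z\|^2$$

is $m$-stiff on $\mathbb R^k\times\mathbb R^{d-k}$. By dominated convergence, the covariance of the density proportional to $e^{-V_\varepsilon}$ tends to that of the density proportional to $e^{-(g^2+\|z\|^2)/2}$.

Since $e^{-g^2/2}=\int_g^\infty re^{-r^2/2}dr$, the limiting $x$-component is distributed as $RY$. Here $R^2$ is chi-squared with $k+2$ degrees of freedom, and $Y$ is independent of $R$ and uniform on the simplex $\{g\le1\}$. The vertices of this simplex are $-kw_a$, so

$$\operatorname{Cov}(RY)=(k+2)\,\frac{\sum_ak^2w_aw_a^T}{(k+1)(k+2)}=kI .$$

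This proves the first claim. For the second, let $\nu$ be uniform on the points $(-kw_a,0)$, and let $U$ be the smallest sublevel set of $V_\varepsilon$ containing them. Then $s_k(\nu)=k$ and $D\to1/2$. □

### 5.2 Necessity of the assumptions

Theorem 3.1 fails without (2). The function

$$V(x_1,x_2)=\frac{x_1^2}{2R^2}+\frac12\Big(x_2-\frac{x_1^2}R\Big)^2$$

is 1-stiff because $\partial_2^2V=1$. Its density has principal variances $2R^2+1$ and $R^2$, and $R$ is arbitrary.

Theorem 4.1 fails without convexity of $U$. For large $R$, the function $(\|x\|-R)^2/2$ is 1-stiff on the planar annulus where it is at most one. The uniform measure on the circle of radius $R$ has $s_2=R^2/2$.

### 5.3 Comparison to other bounds

The Brascamp–Lieb inequality gives $\operatorname{Cov}\mu\preceq\int(\nabla^2V)^{-1}d\mu$. In Proposition 5.1 with $d=m+1\ge2$, the right side is a multiple of the identity by symmetry. It tends to infinity as $\varepsilon\to0$, because the Hessian tends almost everywhere to a matrix of rank one. So this inequality gives no uniform bound on $s_{m+1}$ under (1) and (2). Its refinements introduce weights, or orthogonality or symmetry conditions (e.g. Arnaudon et al. 2018; Bonnefont and Joulin 2017; Cordero-Erausquin et al. 2026). We know of none that applies under (1) and (2) alone.

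Perel'man (1987) showed that a convex body containing no $(m+1)$-dimensional ball of radius greater than $r$ lies within $(m+2)r$ of an $m$-dimensional affine subspace. With Lemma 2.1, this gives $\mathcal E_m(\nu)\le2(m+2)^2\sigma^2D$. That bound is smaller than Theorem 4.1(b) for small $m$, but it has the wrong order in $m$. Theorem 4.1(c) improves the resulting bound on $s_{m+1}$ for every $m$.

## 6 Conclusions and discussion

Under the concavity assumption of KDPCA, linear PCA with the same number of components already fits the data to within $O(\sqrt{(m+1)\log n})$ ridge widths in root mean square. This holds whatever the ambient dimension and the length of the ridge. Equivalently, data with a large PCA residual can satisfy the assumption only after smoothing has made the ridge correspondingly wide. Thin and strongly curved structures must be treated without concavity, as Pulkkinen (2016) does for closed phase space trajectories.

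Two questions remain open. We have not determined the best constant in (3), and Proposition 5.1 shows only that it is at least one. Also, the extremal densities have repeated Hessian eigenvalues at some points. We do not know whether requiring distinct eigenvalues everywhere, as KDPCA does, improves the dependence on $m$.

## Appendix

Here we prove Lemmata 3.2, 3.3 and 4.1. The first and the last use a penalization argument.

**Lemma A.1** *Let $J$ and $Q$ be nonnegative continuous functions on a compact space, with $Q(\xi_0)=0$. For $\gamma>0$, let $\xi_\gamma$ minimize $J+\gamma Q$. Then*

$$\int_0^\infty Q(\xi_\gamma)\,d\gamma\le J(\xi_0).$$

*Proof* The minimum value is a concave function of $\gamma$ with values in $[0,J(\xi_0)]$. The number $Q(\xi_\gamma)$ is a supergradient of this function at $\gamma$, so it equals the derivative almost everywhere. □

The next proof perturbs a measure by affine factors. This device comes from the stochastic localization of Eldan (2013). Here it is applied once, at a minimizer.

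*Proof of Lemma 3.2* The function $u$ is bounded below. By exhaustion and monotone convergence, we may assume that $\mu'$ is supported on a compact convex set $K\subset\Omega'$. Let $S$ be its covariance, with eigenvalues $s_i$.

Change variables linearly so that $\mu'$ has identity covariance. The Hessian of $u$ becomes $G=S^{1/2}\nabla^2u\,S^{1/2}\succeq0$. At each point, $v^TGv\ge v^TSv$ on a subspace of codimension $m$. Intersecting it with the span of the first $m+i$ eigenvectors of $S$ shows that

$$\text{the }i\text{-th largest eigenvalue of }G\text{ is at least }s_{m+i},\qquad1\le i\le j-m.\tag{7}$$

The log-concave probability measures on $K$ form a weakly compact set. For such a measure $\xi$, with mean $a$ and covariance $A$, put

$$J(\xi)=\int u\,d\xi-u(a),\qquad Q(\xi)=\operatorname{tr}\varphi(A),$$

where

$$\varphi(t)=\frac{(1-t)^2}{1+t}=t-3+\frac4{1+t}.$$

Both functionals are continuous and nonnegative, and $Q(\mu')=0$.

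Let $\xi$ minimize $J+\gamma Q$. Write a random vector with distribution $\xi$ as $a+A^{1/2}Y$, where $Y$ has mean zero and identity covariance in the range of $A$. For $\theta$ in this range, multiply $\xi$ by $1+\varepsilon\theta^TY$. For small $|\varepsilon|$ this factor is positive and affine, so the result is a log-concave probability measure. Its mean is $a+\varepsilon A^{1/2}\theta$, and its covariance is

$$A+A^{1/2}(\varepsilon T-\varepsilon^2\theta\theta^T)A^{1/2},\qquad T=\mathbb E[(\theta^TY)YY^T].$$

The integral of $u$ is affine in $\varepsilon$. So the coefficient of $\varepsilon^2$ in $J$ is $-\frac12\theta^TA^{1/2}GA^{1/2}\theta$, with $G$ evaluated at $a$. With $R=(I+A)^{-1}$, the coefficient of $\varepsilon^2$ in $Q$ is

$$-\theta^TA\theta+4\theta^TAR^2\theta+4\operatorname{tr}(AR^2\,T\,AR\,T).$$

Since $0\preceq4AR^2\preceq I$ and $0\preceq AR\preceq I$, this is at most $\|\theta\|^2+\|T\|_F^2$, and hence at most $9\|\theta\|^2$ by Theorem 2.2. Minimality now gives $A^{1/2}GA^{1/2}\preceq18\gamma I$, the inequality being trivial on the kernel of $A$.

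The matrix $G^{1/2}AG^{1/2}$ has the same eigenvalues and so satisfies the same bound. By (7), it follows that $v^TAv\le18\gamma\|v\|^2/s_{m+i}$ on the span of the first $i$ eigenvectors of $G$. The $i$-th smallest eigenvalue of $A$ is therefore at most $18\gamma/s_{m+i}$. As $\varphi$ is nonnegative and decreases to zero on $[0,1]$,

$$Q(\xi)\ge\sum_{i>m}\varphi\big(\min\{1,18\gamma/s_i\}\big).$$

Lemma A.1 yields

$$J(\mu')\ge\frac1{18}\int_0^1\varphi(t)\,dt\;\sum_{i>m}s_i=\frac{4\log2-5/2}{18}\sum_{i>m}s_i\ge\frac1{67}\sum_{i>m}s_i .\qquad\square$$

The following proof applies a Poincaré inequality to the gradient inside Bochner's formula, as in Veysseire (2010) and Arnaudon et al. (2018). For related links between Poincaré inequalities and estimation error, see Li and Zadik (2026).

*Proof of Lemma 3.3* Both sides converge when the interior of $U$ is exhausted by smooth convex bodies and $V$ is mollified. So we may assume that $U$ is such a body and that $V$ is smooth and convex on it. Use centred principal coordinates.

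Next apply the diagonal contraction $B$ with entries $\min\{1,\sqrt{2/s_i}\}$. The left side is unchanged. The Hessian $H$ becomes $B^{-1}HB^{-1}$, which has the spectrum of $H^{1/2}B^{-2}H^{1/2}\succeq H$. The right side therefore does not increase, and we may assume $s_1\le2$.

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$, fix $i$, and solve $-\mathcal Lg=x_i$ with the Neumann boundary condition. Expectations below are with respect to $\mu$. Integration by parts against the coordinate functions gives $\mathbb E\nabla g=s_ie_i$. On a convex domain, the Bochner–Reilly formula (e.g. Kolesnikov and Milman 2017) gives

$$s_i=\mathbb E(\mathcal Lg)^2\ge\mathbb E\|\nabla^2g\|_F^2+\mathbb E\,\nabla g^T\nabla^2V\,\nabla g .\tag{8}$$

Put $\zeta=\nabla g-s_ie_i$. By Theorem 2.3, the first term on the right is at least $\mathbb E\|\zeta\|^2/(2C_0)$.

The matrix $N=(I-\nabla^2V)_+$ satisfies $0\preceq N\preceq I$ and $\nabla^2V\succeq I-N$. Furthermore, $\mathbb E\|\nabla g\|^2=s_i^2+\mathbb E\|\zeta\|^2$ and

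$$\nabla g^TN\nabla g\le(1+2C_0)s_i^2N_{ii}+\Big(1+\frac1{2C_0}\Big)\|\zeta\|^2 .$$

When these estimates are inserted in (8), the terms containing $\zeta$ cancel. What remains is

$$s_i\ge s_i^2-(1+2C_0)s_i^2\,\mathbb EN_{ii}.$$

Since $0<s_i\le2$, we get $(s_i-1)_+\le C_1\mathbb EN_{ii}$. Sum over $i$. □

In the last proof, weights that have reached zero are frozen and the others are perturbed. This is borrowed from partial colouring arguments (e.g. Lovett and Meka 2015).

*Proof of Lemma 4.1* Consider the compact set of functions $f\ge0$ on the support of $\rho$ with $\int f\,d\rho=1$. Put

$$J(f)=\max_UV-V\Big(\int yf\,d\rho\Big)\in[0,D],\qquad Q(f)=\int(f-1)^2d\rho .$$

Let $f$ minimize $J+\gamma Q$, and let $F=\{f>0\}$ and $Z=\{f=0\}$. Then $\rho(Z)\le Q(f)$. Let $c$ be the mean of $Py$ under $\rho$ conditioned on $F$, and define

$$\phi_\theta(y)=\theta^T(Py-c),\qquad\Gamma=\int_F(Py-c)(Py-c)^Td\rho .$$

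The perturbation $f+\varepsilon\mathbf 1_F\phi_\theta$ is admissible for small $|\varepsilon|$. It moves the point $\int yf\,d\rho$ by $\varepsilon v_\theta$, where $v_\theta$ is linear in $\theta$ and $Pv_\theta=\Gamma\theta$. The second-order condition at the minimum is

$$v_\theta^T\nabla^2V\,v_\theta\le2\gamma\,\theta^T\Gamma\theta .$$

Consider the span of the eigenvectors of $\Gamma$ with eigenvalues above $2\gamma$. For nonzero $\theta$ in this span, the right side is less than $\|\Gamma\theta\|^2\le\|v_\theta\|^2$, and $v_\theta\ne0$. Stiffness therefore allows at most $m$ such eigenvalues. Hence there is a subspace $\Theta$ of dimension $j-m$ on which

$$\int_F\phi_\theta^2\,d\rho=\theta^T\Gamma\theta\le2\gamma\|\theta\|^2 .$$

For $i>m$, intersect $\Theta$ with the span of the first $i$ eigenvectors of $S$. The intersection has dimension at least $i-m$. On it, $\int\phi_\theta^2\,d\rho\ge\theta^TS\theta\ge t_i\|\theta\|^2$, so that

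$$\int_Z\phi_\theta^2\,d\rho\ge(1-2\gamma/t_i)\int\phi_\theta^2\,d\rho .$$

Thus the nonnegative quadratic form $\phi\mapsto\int_Z\phi^2d\rho$ on $\mathcal A$ has $(i-m)$-th largest eigenvalue at least $(1-2\gamma/t_i)_+$. Its trace is $\int_Z\ell\,d\rho\le LQ(f)$. Consequently

$$LQ(f)\ge\sum_{i>m}(1-2\gamma/t_i)_+ .$$

Integrating over $\gamma$ and applying Lemma A.1 with $\xi_0\equiv1$ gives $LD\ge\frac14\sum_{i>m}t_i$. □
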